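# Limits of Token-Level Routing via a Single Fork

Claude

*Autonomous unpublished manuscript*

## Abstract

A token-level router builds a response by choosing one of several fixed expert models at each position. Xiong et al. (2026) proved that such a router can lose about half of the optimal reward, even when it observes optimal Q-values and the experts cover every good prefix. Their proof uses $n^{T/2}$ reward functions for $n$ experts and horizon $T$, and follows the router for $T/2$ steps. We prove the same theorem with **two** reward functions, examining only the router's **first** decision. The proof uses no outside result and covers randomized routers, every horizon, and the full range of error parameters. A separate short extension shows that, when the experts disagree at every step, no router can guarantee an expected reward above $4$ out of $T$.

## 1. Introduction

Specialized language models can be combined by letting a router decide which of them writes each token (Shen et al., 2024; Chakraborty et al., 2025). The optimal Q-function seems an ideal guide for this decision. However, it scores a token by its best continuation, which the experts may be unable to produce.

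Xiong et al. (2026) turn this observation into the impossibility theorem that motivates their method, FusionRoute (their Theorem 4.3, stated formally in their Appendix B.1). They hide a winning sequence of $T/2$ expert choices and show, by counting, that the router almost always misses it and forfeits the second half of the reward. This raises a question:

> *How much must be hidden from the router to force this loss?*

One bit is enough. Losing nearly everything with probability one half costs as much as losing one half with probability nearly one. We therefore place a single fork at the first token and hide which of its two branches is a trap. Our contributions are as follows:

- We give a short, self-contained proof of the full theorem. It needs no family of hidden paths, no comparison of observation histories, and no counting argument. One implication verifies both coverage conditions.
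- The same proof allows an exactly optimal routing path to exist, and holds deterministic routers to a total reward of at most $3$.
- As a supplement, we repeat the fork at every position and hold randomized routers to an expected reward of at most $4$.

**Related Works.** Our rewards adapt those of Xiong et al., and our last step is the classical two-point argument. Appendix A gives the sources of these ideas, and Appendix C compares the two proofs.

## 2. Preliminaries

Fix a prompt $x$, which we usually omit from the notation, and a finite vocabulary $\mathcal Y$. A response is a sequence $y\in\mathcal Y^T$ with prefixes $y_{\le t}$, $0\le t\le T$. A prefix is *proper* if $t<T$. We write $sa$ for the prefix $s$ followed by the token $a$.

The experts $\pi_1,\dots,\pi_n$ are deterministic: at a proper prefix $s$, expert $i$ proposes the token $\pi_i(s)$. A prefix is **routable** if each of its tokens is proposed by some expert at the preceding prefix. Every extension of a non-routable prefix is non-routable.

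## 3. Theoretical Analysis

### 3.1 Token-Level Markov Decision Process

We use the model of Xiong et al. States are prefixes, and an action appends a token. Each nonempty prefix has a reward $r(y_{\le t})\in[0,1]$, and a response earns $R(y)=\sum_{t=1}^T r(y_{\le t})$.

Let $V^*(s)$ be the largest reward that can still be collected after $s$. Put $V^*=V^*(\emptyset)$ and $Q^*(s)=r(s)+V^*(s)$. Let $\pi^*$ be any deterministic optimal policy, so that $Q^*=Q^{\pi^*}$.

At the prefix $y_{\le t}$, a **router** $\mathcal A$ observes

$$
o_t=\Big(x,\ y_{\le t},\ \big(Q^*(y_{\le k})\big)_{k=1}^t,\ \big(Q^*(y_{\le t}\,a)\big)_{a\in\mathcal Y}\Big)
$$

and selects an expert, whose proposal is appended. The router may randomize, remember earlier observations, and know the experts. Its expected total reward is $V^{\mathcal A}$.

### 3.2 Coverage Conditions

The **gap** at a proper prefix $s$ is the value lost by following the best expert for one step:

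$$
g(s)=V^*(s)-\max_{i\in[n]}Q^*\big(s\,\pi_i(s)\big)\ \ge 0 .
$$

For parameters $0<\Delta\le1$ and $0\le\varepsilon\le\Delta$, the theorem grants the router three favorable conditions.

- **(C1) Near-optimal path.** Some routable response earns $V^*-\varepsilon$.
- **(C2) Single policy coverage.** $g(s)\le\Delta$ at every proper prefix of the response generated by $\pi^*$.
- **(C3) Generalization coverage.** $g(s)\le\Delta$ at every proper prefix of every response $y$ with $R(y)\ge V^*-\Delta$.

The original theorem asserts that a hard instance exists, so we could simply take $\mathcal Y=\{0,1,\dots,n\}$ and $\pi_i\equiv i$ for any $n\ge2$. The proof is no longer for arbitrary experts with the following property, which the original proof also uses (Appendix C).

**Assumption 3.1.** We have $|\mathcal Y|>n$, and the experts do not all propose the same first token.

### 3.3 Limitations of Expert-Only Routing

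**Theorem 3.2 (Informal).** *There are two reward functions, both satisfying (C1)–(C3), such that every router falls short of the optimum by more than $T/2-2$ under one of them.*

Appendix B.1 contains the precise statement and the whole proof. We divide the experts' first tokens into a safe group and a trap group, and reward routable responses as follows.

| First token | $t=1$ | $t=2$ | $t=3$ | $t\ge4$ |
|---|---|---|---|---|
| safe | $1-\varepsilon$ | $1$ | $1$ | $1$ |
| trap | $1-\varepsilon$ | $1-\Delta$ | $1-\Delta$ | $0$ |

Every non-routable prefix earns $1$. The optimal policy can therefore escape the trap with a token that no expert proposes, and $Q^*$ gives the two groups equal scores. The router has no such escape. By the time its rewards vanish it has already lost $2\Delta$, so the coverage conditions no longer apply. The two reward functions differ only in which group is the trap.

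### 3.4 Repeating the Fork

The next result is not needed for Theorem 3.2. It shows that the worst-case loss is the entire horizon, up to an additive constant.

**Theorem 3.3 (Informal).** *If the experts also disagree at every proper routable prefix, then no router can guarantee an expected reward above $4$, although $V^*=T$ and (C1)–(C3) hold.*

See Appendix B.2 for the precise statement and proof.

## 4. Ablation on the Hypotheses

Each hypothesis is needed in some form. Call a router *greedy* if it selects an expert whose proposal maximizes $Q^*$.

**Positive error.** If $\Delta=0$, the greedy router is optimal. Whenever its current prefix extends to an optimal response, (C3) gives $g=0$, so its next prefix also extends to one.

**A spare token.** If the experts together propose every token at every prefix, then $g\equiv0$ and the greedy router is again optimal.

**Disagreement.** If the experts always agree, there is only one routable response, and (C1) makes it near-optimal.

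## 5. Conclusion

The limitation of expert-only routing is already present in a single binary decision. Two tokens can have the same optimal Q-value although the experts can continue well from only one of them. Coverage of good prefixes does not prevent this, because two small losses take a prefix outside the covered set.

## Appendix A. Related Works

### A.1 Token-Level Collaboration

Shen et al. (2024) learn when one model should defer to another, and Chakraborty et al. (2025) select among experts using estimated values. The model, the coverage conditions and the impossibility theorem studied here are due to Xiong et al. (2026). Theirs is the only earlier proof of the theorem that we know.

### A.2 Lower Bounds for Learning from Experts

Jia et al. (2023, Theorem 9 of the arXiv version) showed earlier that a $Q^*$ oracle may fail to help when the optimal policy lies outside the learner's class. Espinosa-Dice et al. (2025) apply that result to misspecified imitation. It bounds query complexity and is not stated under (C2) and (C3).

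The idea that one early mistake can cost the rest of the horizon is familiar from Ross and Bagnell (2010). Comparing two indistinguishable instances is the simplest case of Le Cam's method (see Yu, 1997). Hiding a random path, as in Appendix B.2, is standard in reinforcement learning (see, e.g., Krishnamurthy et al., 2016). We borrow these ideas but invoke none of the results.

## Appendix B. Theoretical Analysis

### B.1 Statement and Proof of Theorem 3.2

**Theorem B.1.** *Let $T\ge1$, $0<\Delta\le1$ and $0\le\varepsilon\le\Delta$, and let Assumption 3.1 hold. There are reward functions $r_1,r_2$, each satisfying $V^*=T$ and (C1)–(C3), such that for every router $\mathcal A$, possibly randomized, at least one of them gives*

$$
V^{\mathcal A}\ \le\ \frac{T+3}{2}\ <\ V^*-\frac T2+2 .
$$

*Proof.*

**Construction.** Partition the set of first tokens proposed by the experts into nonempty sets $E_1,E_2$. For $j\in\{1,2\}$, call a prefix *$j$-trapped* if it is routable and its first token lies in $E_j$. Define

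$$
r_j(y_{\le t})=
\begin{cases}
1-\varepsilon & \text{if } t=1 \text{ and } y_1\in E_1\cup E_2,\\
1-\Delta & \text{if } t\in\{2,3\} \text{ and } y_{\le t} \text{ is } j\text{-trapped},\\
0 & \text{if } t\ge4 \text{ and } y_{\le t} \text{ is } j\text{-trapped},\\
1 & \text{otherwise.}
\end{cases}
\tag{1}
$$

**Value Function.** Since $|\mathcal Y|>n$, at every proper prefix there is a token that no expert proposes. That token and all later ones earn the maximum reward $1$, because the resulting prefixes are non-routable. Hence $V^*(y_{\le t})=T-t$, and so

$$
Q^*(y_{\le t})=r_j(y_{\le t})+T-t,
\qquad
g(s)=1-\max_i r_j\big(s\,\pi_i(s)\big).
\tag{2}
$$

**Verification of the Conditions.** Any routable response starting in $E_{3-j}$ earns $T-\varepsilon$, which gives (C1).

Suppose $g(s)>\Delta$. By (2), the experts' proposals at $s$ earn less than $1-\Delta$, which happens only in the third case of (1). Thus $s$ is $j$-trapped and has length at least $3$. It has lost $\Delta$ at each of positions $2$ and $3$, so every response extending it earns at most $T-2\Delta<V^*-\Delta$. This proves (C3), and (C2) is (C3) applied to the response of $\pi^*$.

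**The First Decision.** By (2), the observation $o_0$ involves only rewards at $t=1$, where $r_1$ and $r_2$ agree. The router's first token therefore has the same distribution under both. Choose $j$ so that this token lies in $E_j$ with probability $p\ge\frac12$. On that event the response is $j$-trapped and earns at most $\min\{3,T\}$ under $r_j$. Thus

$$
V^{\mathcal A}\le p\min\{3,T\}+(1-p)\,T\le\frac{T+3}{2}. \qquad\blacksquare
$$

For a deterministic router we have $p=1$, so the last line gives $V^{\mathcal A}\le3$.

### B.2 Statement and Proof of Theorem 3.3

**Theorem B.2.** *In the setting of Theorem B.1, suppose the experts propose at least $m\ge2$ distinct tokens at every proper routable prefix. There is a random reward function, always satisfying $V^*=T$ and (C1)–(C3), such that the response $y$ of any router obeys*

$$
\mathbb P\big(R(y)>k+2\big)\le m^{-k}\qquad(k=1,2,\dots).
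$$

*Consequently, every router has $V^{\mathcal A}\le 3+\frac1{m-1}\le4$ under one of these reward functions.*

*Proof.*

**Construction.** Draw a routable response $z$ by choosing each token uniformly from the distinct proposals at the current prefix. If a routable prefix $y_{\le t}$ first differs from $z$ at position $d\le t$, call $t-d$ its *age*. Assign reward

- $1-\varepsilon$ to routable prefixes of length $1$,
- $1-\Delta$ to routable prefixes of age $1$ or $2$,
- $0$ to routable prefixes of age at least $3$,
- $1$ to all other prefixes.

**Verification of the Conditions.** Non-routable prefixes still earn $1$, so $V^*=T$ and (2) holds for this reward. The response $z$ gives (C1). If $g(s)>\Delta$, then $s$ is routable of age at least $2$ and has already lost $2\Delta$. This gives (C3), and hence (C2).

**The Router's Decisions.** Fix $t<T$, and condition on $z_{\le t}$ and on the router's random seed, which is independent of $z$. While the router follows $z$, its observations $o_0,\dots,o_t$ involve only the rewards of prefixes $z_{\le\ell}\,a$ with $\ell\le t$ and $a\in\mathcal Y$. None of these prefixes has positive age, so their rewards do not depend on the rest of $z$.

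The conditioning therefore determines whether $y_{\le t}=z_{\le t}$ and, if so, determines $y_{t+1}$. Meanwhile $z_{t+1}$ remains uniform on at least $m$ tokens. By induction, $\mathbb P(y_{\le k}=z_{\le k})\le m^{-k}$ for $k\le T$.

If $y_{\le k}\ne z_{\le k}$, every position from $k+3$ onward earns $0$, so $R(y)\le k+2$. This proves the tail bound for $k\le T$, and it is trivial for $k>T$. Finally,

$$
\mathbb E\,R(y)\le\sum_{\ell\ge0}\mathbb P\big(R(y)>\ell\big)\le 3+\sum_{k\ge1}m^{-k}=3+\frac1{m-1},
$$

and for some $z$ the router's value is at most this average. $\blacksquare$

## Appendix C. Theoretical Discussion of the Prior Proof

**The statement.** Xiong et al. conclude that no router attains $V^{\mathcal A}\ge V^*-T/2+2$ for all rewards satisfying their three conditions. Theorem B.1 gives this conclusion with the same observations and conditions. Their coverage inequalities are printed with $\arg\max_i$, which we read as $\max_i$, as their own calculations do. The expectations in those inequalities disappear because all policies and transitions are deterministic.

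**The assumption.** Assumption 3.1 asks no more than their construction does. They assign rewards through sequences of expert indices, which is well defined only if the $n$ experts propose distinct first tokens. Their optimal policy begins with yet another token, so $|\mathcal Y|>n$.

**What we keep.** The shape of the rewards is theirs: a default reward of $1$, an initial loss of $\varepsilon$, and a loss of $\Delta$ before the rewards vanish on a wrong branch. We charge $\Delta$ twice, which makes the check of (C3) independent of $\varepsilon$ and admits $\varepsilon=0$.

**What we remove.** The table lists the differences between the two arguments.

| | Xiong et al. (2026) | Theorem B.1 |
|---|---|---|
| Reward functions | $n^{T/2}$ | $2$ |
| Router decisions analyzed | $T/2$ | $1$ |
| Check of (C2) | separate computation | special case of (C3) |
| Check of (C3) | three cases | one implication |
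| Choice of the hard instance | counting over paths | the likelier of two events |

Their argument also shows that the router finds the hidden path with probability at most $n^{-T/2}$, although this is not part of their theorem. When the experts always propose distinct tokens, Theorem B.2 with $m=n$ and $k=T/2$ recovers this rate as well.
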